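# Breakdown of X-Cluster Regression Algorithms at Normal Designs and a New Clustering Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

The X-cluster algorithm of Hawkins and Olive groups the cases by their predictors, fits an $L_1$ regression in each group, and uses these fits to start a least trimmed squares search. We ask how much contamination such a scheme can resist and how many clusters it needs.

For normal predictors and samples that are large relative to the dimension $p$, the answer changes abruptly at the contamination level $\gamma_0\approx0.239$. Below $\gamma_0$, a number of clusters free of both $p$ and the sample size suffices, even against arbitrary leverage outliers. Between $\gamma_0$ and $1/2$, with each cluster required to hold a small fixed fraction of the cases, a number exponential in $p$ is necessary and sufficient. The clustering rules that attain these bounds are not claimed to be fast.

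The original determinant criterion does much worse. With a fixed number of clusters and a nearly optimal partition, its large-sample breakdown value tends to zero as $p$ grows.

KEY WORDS: Concentration; $L_1$ Regression; Leverage; LTS; Outliers.

## 1 Introduction

We work with the linear model

$$y_i=x_i^T\beta+e_i,\qquad x_i=(1,z_i^T)^T,\qquad i=1,\dots,n. \tag{1.1}$$

The $z_i$ are independent draws from a nonsingular normal law on $\mathbb R^d$ with unknown mean and covariance, and $p=d+1$. The errors may be any real numbers. Write $\bar e=n^{-1}\sum|e_i|$ and $\|b\|^2=E(x^Tb)^2$. A set $S$ of cases is then *replaced* by arbitrary pairs $(z_i,y_i)$, and the others are *retained*. An estimator *resists* contamination $\gamma$ if it stays bounded over all replacements with $|S|\le\gamma n$.

The least trimmed squares (LTS) criterion $Q(b)$ of Rousseeuw (1984) is the sum of the $c$ smallest squared residuals. We take $c/n\to1/2$. A *concentration step* refits the $c$ covered cases by least squares, and cannot increase $Q$.

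Hawkins and Olive (2002) argued that a fixed number of elemental starts is inadequate for this search, and proposed the X-cluster algorithm instead. It divides the cases into $H$ clusters by trying to minimize

$$\sum_{k=1}^H n_k\log|W_k/n_k|\qquad\text{subject to } n_k\ge n/(2H). \tag{1.2}$$

Here $n_k$ is the size of cluster $k$ and $W_k/n_k$ is the covariance matrix of its $z_i$. The $L_1$ fit in each cluster serves as a start. The rationale is that $L_1$ tolerates outliers of low leverage, and that clustering should even out the leverage. The authors supported this with a qualitative argument and simulations.

We say that an algorithm is of *X-cluster type* if it has the following form.

- From the observed predictors alone, list $K$ sets of cases. These clusters may overlap.
- Compute the $L_1$ fit in each cluster.
- Apply any number of concentration steps to each fit, using all $n$ cases. Return the result $\hat\beta$ with the smallest $Q$.

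Our results hold however ties are resolved. The question is *how large $K$ must be for such an algorithm to resist a given $\gamma$.*

For one $L_1$ fit with only the responses contaminated, breakdown is well understood. See He, Jurečková, Koenker, and Portnoy (1990), Ellis and Morgenthaler (1992), and Mizera and Müller (1999). Dwork, McSherry, and Talwar (2007) and Karmalkar and Price (2019) showed that its value at a normal design is

$$\gamma_0=P(|Z|>\tau_0)=0.2390\ldots,\qquad \tau_0=\sqrt{2\log2}, \tag{1.3}$$

where $Z$ is standard normal. A single leverage outlier destroys this guarantee.

Screening the predictors first is an old remedy; see Rousseeuw and van Zomeren (1992). The classical generalized M-estimators have breakdown values that vanish as $p$ grows (Maronna, Bustos, and Yohai 1979). The work closest to ours is Pensia, Jog, and Loh (2021). They filter the predictors before an $L_1$ fit, and obtain a dimension-free error bound for a sufficiently small constant contamination and known covariance. Their method runs in polynomial time and permits heavy tails. We assume normality and disregard computing time, but obtain the sharp contamination level with unknown covariance.

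Section 2 shows that criterion (1.2) can be defeated by a vanishing fraction of outliers. Section 3 gives a clustering rule that resists every $\gamma<\gamma_0$ with bounded $K$. Section 4 determines the order of $\log K$ above $\gamma_0$, and Section 5 discusses practice. All proofs are in the appendix.

## 2 Failure of the Determinant Criterion

One might expect (1.2) to collect remote outliers in one cluster and leave the others clean. In high dimension the outliers can prevent this.

**Theorem 1.** Fix $H\ge2$ and $\gamma>0$. There are $\delta>0$ and $d_0$ such that, for each fixed $d\ge d_0$, the following holds with probability tending to one as $n\to\infty$. One can choose new predictors for at most $\gamma n$ cases and give them the responses $x_i^T\beta+M$, with this effect. For every admissible partition whose criterion (1.2) is within $\delta nd$ of the minimum, and all large $M$, each of the $H$ starts and each fit obtained from them by concentration satisfies $\|b-\beta\|\ge\delta M$.

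**Remark 1: Shape outweighs leverage.** The proof uses $H$ groups of outliers. Each is remote in one coordinate and has its own pattern of variances in the others. Remoteness changes a log determinant by an amount free of $d$, while the variance patterns change it by a multiple of $d$. A nearly optimal partition therefore separates the patterns, and so puts leverage outliers in every cluster. The theorem does not cover local optima of (1.2) that are far from the minimum.

## 3 The "Normal Peeling" Rule

A better criterion can be read off from what $L_1$ needs. As in the breakdown literature cited above, the fit in a cluster $A$ is protected if, for some $\theta>0$,

$$\sum_{A\setminus S}|x_i^Tb|-\sum_{A\cap S}|x_i^Tb|\ \ge\ \theta\sum_A|x_i^Tb|\qquad\text{for all }b. \tag{3.1}$$

The set $S$ is unknown, so we look for a condition on the predictors alone. Call $A$ *$\xi$-normal* if there is a nonsingular normal law $N$ for $z$ such that

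$$\Big|\frac1{|A|}\sum_A|x_i^Tb|-E_N|x^Tb|\Big|\le\xi\,E_N|x^Tb|\qquad\text{for all }b. \tag{3.2}$$

The law $N$ need not be the one that generated the data.

**Lemma 1.** Let $0\le\gamma_1<\gamma_0$ and $\xi\le(\gamma_0-\gamma_1)/4$. If $A$ is $\xi$-normal and $|A\cap S|\le\gamma_1|A|$, then (3.1) holds with $\theta=\gamma_0-\gamma_1$.

The retained cases may look far from normal, since the replaced ones can be chosen maliciously. Even so, a large normal cluster is always present among them.

**Lemma 2.** For $\kappa,\xi\in(0,1)$ there is $\eta=\eta(\kappa,\xi)>0$ with the following property. If $n/p\to\infty$, then with probability tending to one, every set of at least $\kappa n$ original cases contains a $\xi$-normal set of at least $\eta n$ cases.

The constant $\eta$ does not depend on the dimension, although (3.2) constrains every direction at once.

**The normal peeling rule**

- Among the cases not yet assigned, find a largest $\xi$-normal set.
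- If there is one with at least $\eta n$ cases, make it a cluster and repeat. Otherwise stop.

The rule produces at most $1/\eta$ disjoint clusters, and uses no estimate of location or dispersion. It does not try to identify outliers. It absorbs nearly all the retained cases, so some cluster has little more than its proportionate share of outliers. One such cluster is enough.

**Lemma 3.** Fix $\gamma<1/2$ and $\kappa,\theta>0$, and let $n/p\to\infty$. With probability tending to one, the following holds whenever $|S|\le\gamma n$. If some listed cluster satisfies (3.1) and has at least $\kappa n$ retained cases, then $\|\hat\beta-\beta\|\le C\bar e$, where $C$ depends only on $\gamma,\kappa,\theta$.

**Theorem 2.** Fix $\gamma<\gamma_0$. There are $\xi,\eta,C>0$, depending only on $\gamma$, such that if $n/p\to\infty$, then with probability tending to one the algorithm based on normal peeling satisfies

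$$\|\hat\beta-\beta\|\le C\bar e \tag{3.3}$$

for all $\beta$, all errors, and all replacements of at most $\gamma n$ cases. It uses $K\le1/\eta$ starts.

Thus a bounded number of clusters lets $L_1$ resist arbitrary outliers up to the level that it reaches by itself against response outliers.

## 4 Contamination Above $\gamma_0$

In this section the $z_i$ are expressed in coordinates in which they are standard normal. For a unit vector $v$ and $\tau<\tau_0$, change the responses to

$$y_i+M\,z_i^Tv\;1(|z_i^Tv|>\tau). \tag{4.1}$$

This pattern is known to break the full-sample $L_1$ fit (Karmalkar and Price 2019). A cluster lying in the slab $|z^Tv|\le\tau$ escapes it entirely. But the predictors carry no information about $v$, and any one cluster helps only for an exponentially small set of directions.

**Theorem 3.** Fix $\gamma\in(\gamma_0,1/2)$ and $\eta>0$. There are $\tau,\alpha,C>0$ such that if $n/p\to\infty$, the following holds with probability tending to one. Take any $K$ clusters of at least $\eta n$ cases each. For all $v$ outside a set of uniform probability at most $CKe^{-\alpha d}$, the contamination (4.1) alters at most $\gamma n$ responses. Moreover, for all large $M$, every start and every fit obtained from it by concentration satisfies $\|b-\beta\|\ge M/2$.

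This covers the original algorithm, with its local search and random restarts. For the starts themselves, the restriction to large clusters can be dropped and weights can be allowed.

**Theorem 4.** Fix $\gamma\in(\gamma_0,1/2)$. There are $\alpha>0$ and $d_0$ such that for $d\ge d_0$ and every $n\ge p$, the following holds with probability at least $1-2e^{-\alpha d}$. Take any $K\le e^{\alpha d}$ nonnegative weight vectors, each with $\sum w_i\ge d\max w_i>0$. By altering at most $\gamma n$ responses, one can send the minimizers of all $K$ objectives $\sum w_i|y_i-x_i^Tb|$ to infinity simultaneously.

Every set of at least $p$ cases gives admissible zero-one weights. Theorem 4 says nothing about later concentration steps.

The exponential order cannot be improved.

**Theorem 5.** Fix $\gamma<1/2$. There are $\eta,C>0$, depending only on $\gamma$, and an algorithm of X-cluster type with $K\le e^{Cp}$ clusters of at least $\eta n$ cases each, such that the following holds. If $n/p\to\infty$, then with probability tending to one, (3.3) holds for all $\beta$, all errors, and all replacements of at most $\gamma n$ cases.

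For $\gamma_0<\gamma<1/2$ and small fixed $\eta$, the least adequate $K$ therefore has $\log K$ of exact order $p$ in high dimension.

**Remark 2: A fixed number of consistent starts.** In Theorems 2 and 5 the bound on $K$ is free of $n$. Suppose that $p$ is fixed and no cases are replaced. Let the errors be iid and independent of the predictors, with median zero and a density that is positive and continuous near zero. Conditionally on the predictors, each cluster is a fixed design with information of order $n$ and vanishing maximal leverage. Every start is then $\sqrt n$ consistent by Pollard (1991), and so is the start with the smallest $Q$. Hence a fixed number of $L_1$ starts can give both $\sqrt n$ consistency and any breakdown value below one half.

## 5 Practical Implications

The constants above have not been optimized, so the lessons are qualitative.

1) When reallocation is restarted, keep the starts from every partition. By Theorem 1, a small value of (1.2) is no evidence that any cluster is safe.

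2) Include (4.1) in simulations. Hawkins and Olive report good results with 40% outliers placed on random cases or on cases with outlying predictors. By Theorem 3, 24% placed as in (4.1) suffices to defeat the method once the dimension is large enough.

3) To resist more than $\gamma_0$ in high dimension with few large clusters, let the responses influence the clusters.

## 6 Conclusion

At normal designs, a bounded number of well-chosen predictor clusters removes the vulnerability of $L_1$ to leverage outliers up to the level $\gamma_0$. Going further with large clusters takes exponentially many of them. The determinant criterion, when well optimized, has no positive dimension-free breakdown value.

We do not know whether Theorem 2 can be achieved by a clustering rule that runs in time polynomial in $n$ and $p$, or by a single weighted fit.

## Appendix

**Preliminaries.** By an affine change of coordinates, let the original $z_i$ have law $G=N(0,I_d)$. Then $\|\cdot\|$ is the Euclidean norm. Write $P_n$ for the average over the original cases, and $\tilde v=(0,v^T)^T$.

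Suppose $n/p\to\infty$. The usual sample covariance bound and the Vapnik–Chervonenkis inequality (Vershynin 2018, Sections 4.7 and 8.3) give events of probability tending to one on which:

(R1) $P_nxx^T-I\to0$ in operator norm.

(R2) For each fixed $J$, $P_n-G\to0$ uniformly over Boolean combinations of $J$ halfspaces.

Except in Theorem 4, we work on these events and take $n$ large. There are two consequences.

(R3) Let $f$ be a fixed continuous function on $\mathbb R^J$ of at most quadratic growth. Then $(P_n-G)f(\ell_1,\dots,\ell_J)\to0$ uniformly over affine functions $\ell_j$ whose coefficient vectors have bounded norm. Jumps at finitely many values of a standard normal $\ell_j$ are allowed.

To see this, pass to a subsequence on which the means and covariances of the $\ell_j$ converge. Then (R2) gives weak convergence and (R1) gives convergence of second moments, hence uniform integrability.

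(R4) For each $\kappa>0$ there is $a(\kappa)>0$ such that $\sum_A|x_i^Tb|\ge a(\kappa)n\|b\|$ for all $b$ and all sets $A$ of at least $\kappa n$ original cases.

This follows from (R2), since $G(|x^Tb|\le r\|b\|)\to0$ as $r\to0$, uniformly in $b\ne0$ and $d$.

We also use concentration on the unit sphere of $\mathbb R^d$ (Ledoux 2001): a 1-Lipschitz function exceeds its mean by $t$ with probability at most $e^{-(d-1)t^2/2}$.

**Proof of Theorem 1.**

*The outliers.* For $g=1,\dots,H$, let $\Delta_g\in\mathbb R^H$ have entries $\Delta_{gj}=1(j=g)-1/H$. For $\pi\in[1/(2H),1]$, put

$$\phi_\pi(D)=\frac\pi H\sum_{j=1}^H\log(1+D_j/\pi).$$

This is jointly concave in $(\pi,D)$, and is at most zero when $\sum D_j=0$. For small $\epsilon>0$ and $l\ne g$, its derivative at $\epsilon\Delta_g$ in the direction $\Delta_l$ is positive. Indeed, $1/(1+\epsilon\Delta_{gj}/\pi)$ is smaller at $j=g$ than its common value elsewhere. We can therefore choose $\epsilon_1,\dots,\epsilon_H>0$ in turn, with sum at most $\min(\gamma,1/(4H))$, so that

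$$\phi_\pi\Big(\epsilon_g\Delta_g+\sum_{l\in L}\epsilon_l\Delta_l\Big)>\phi_\pi(\epsilon_g\Delta_g) \tag{A.1}$$

for all such $\pi$ and all nonempty $L\subset\{g+1,\dots,H\}$.

Split the last $d-H$ coordinates into $H$ blocks whose sizes differ by at most one. Fix disjoint index sets $I_g$ of size $\lfloor\epsilon_gn\rfloor$. For $i\in I_g$, set coordinate $g$ to $R$, set the rest of the first $H$ coordinates to zero, and multiply block $j$ by $(1+\Delta_{gj})^{1/2}$. The constant $R$ is chosen below and does not depend on $d$. We may assume that (R1)–(R3) also hold for the original predictors within each $I_g$.

*The partition.* Let $\pi_k=n_k/n$, let $f_{kg}$ be the fraction of $I_g$ in cluster $k$, and put $D_k=\sum_gf_{kg}\epsilon_g\Delta_g$. Let $V_k$ be diagonal, with ones in the first $H$ places and $1+D_{kj}/\pi_k$ on block $j$.

Since $d$ is fixed, $P_n(z^TUz-\operatorname{tr}U)^2\to2$ in probability, uniformly over symmetric $U$ of Frobenius norm one. By Cauchy–Schwarz, $n^{-1}\sum_A(z_iz_i^T-I)$ has Frobenius norm at most 2 for every set $A$ of original cases. Apply this to the retained cases of cluster $k$ and to its share of each $I_g$. The first $H$ rows and columns and the centering contribute a matrix of rank at most $2H+1$, whose operator norm is bounded by (R1). Thus $W_k/n_k-V_k$ has Frobenius norm at most a constant depending on $H$ and $R$.

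Each cluster has at least $n/(4H)$ retained cases. By (R4), the eigenvalues of $W_k/n_k$ are bounded below independently of $d$, as are those of $V_k$. Their log determinants therefore differ by $O(\sqrt d)$. Uniformly over partitions, (1.2) equals

$$nd\,\{F(\pi,f)+O(d^{-1/2})\},\qquad F(\pi,f)=\sum_k\phi_{\pi_k}(D_k).$$

The function $F$ is concave on a product of simplices, one for $\pi$ and one for each column of $f$. At a vertex, each group lies in a single cluster. If two groups share a cluster, another cluster has none. Moving all but the lowest-numbered group from the former cluster to the latter lowers $F$, by (A.1). So $f$ is a permutation matrix at every minimizing vertex.

By concavity, every minimizer is a convex combination of minimizing vertices, and its $f$ has row sums one. By compactness, there is $\delta>0$ such that $F\le\min F+3\delta$ forces all row sums above $1/2$. Every $(\pi,f)$ is approximated by admissible partitions as $n\to\infty$. For large $d$, it follows that each cluster of a partition in the theorem contains at least the fraction $1/(2H)$ of some $I_g$. Fix such a cluster and group.

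*The fits.* Choose $\theta>0$ so that, for each $h\ne0$, at most $n/8$ original cases have $|x_i^Th|\le5\theta\|h\|$. Choose $T$ so large that, with $t_0=T-\theta/2$ and $f_0=P(Z>t_0)$,

$$f_0<P(|Z-T|\le\theta),\qquad E(Z\mid Z>t_0)<T,\qquad P(Z>T)<1/(6H).$$

At a fit $b=\beta+h$, the residuals in $I_g$ have the form $\mu+st_i$. Here $\mu=M-h_0-Rh_g$ and $0\le s\le2\|h\|$, and $t_i$ is the projection of the original $z_i$ on some unit vector. Call the fit *caught* if

$$|\mu|\le Ts+2\theta\|h\|.$$

A caught fit has $M\le(2T+2\theta+1+R)\|h\|$. After reducing $\delta$, it suffices to show that all the fits are caught.

Let $B$ be the part of $I_g$ in the cluster. The $L_1$ optimality condition in coordinate $g$ gives $R|\sum_B\sigma_i|\le2n$, where $\sigma_i$ is a subgradient of the absolute value at residual $i$. For large $R$, at least a third of $B$ therefore has nonnegative residuals, and at least a third has nonpositive residuals. Since $P(Z>T)<1/(6H)$, (R2) gives $|\mu|\le Ts$. So the start is caught.

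Now take a caught fit. For large $M$ we have $\max|e_i|\le\theta\|h\|$. At most $n/4$ cases then have absolute residual at most $4\theta\|h\|$, so all of these are covered. There is $t^*\in[-T,T]$ with $|\mu+st^*|\le2\theta\|h\|$, and every $i\in I_g$ with $|t_i-t^*|\le\theta$ is covered. The covered part of $I_g$ thus has fraction at least $f_0$. By (R3), the average over this part of any unit projection of the original $z_i$ is at most

$$t_0+E(Z-t_0)_+/f_0+o(1)\le T.$$

Let $h,\mu,s$ now refer to the next fit. By its normal equation in coordinate $g$, Cauchy–Schwarz and (R1), the mean residual over the covered part of $I_g$ has absolute value at most

$$\frac{2n\|h\|+(2n\sum e_i^2)^{1/2}}{Rf_0|I_g|}\le\theta\|h\|+E_0$$

if $R$ is large. Here $E_0$ does not depend on $M$ or on the step. Hence $|\mu|\le Ts+\theta\|h\|+E_0$. For large $M$ this forces $\theta\|h\|\ge E_0$, so the new fit is caught. QED

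**Proof of Lemma 1.** Fix $b\ne0$. Let $U=|x^Tb|$ under $N$, let $m=EU$, and let $V=m|Z|/E|Z|$. We first show that $E(U-t)_+\le E(V-t)_+$, by the cut argument of Karlin and Novikoff (1963).

If $U$ is constant, this is Jensen's inequality. Otherwise the log ratio of the two densities at $u>0$ has the form $a_0+a_1u^2+\log\cosh(a_2u)$, which is concave in $u^2$. So $U$ has the larger density exactly on an interval. Unless the laws agree, equality of the means forces both endpoints into $(0,\infty)$. Subtract from $(u-t)_+$ the affine function that agrees with it at these endpoints. The product of the result with the density difference is nowhere positive, and integration gives the claim.

Put $\lambda=\tau_0/E|Z|=1.475\ldots$ and $t=\lambda m$. Then $E(V-t)_+=m(1/2-\lambda\gamma_0)$. The model has an intercept and

$$(|u|-t)_+=\tfrac12(|u-t|+|u+t|)-t. \tag{A.2}$$

So by (3.2), the average of $(|x_i^Tb|-t)_+$ over $A$ is at most $E(U-t)_++\xi(m+t)$. Consequently

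$$\frac1{|A|}\sum_{A\cap S}|x_i^Tb|\le m\{\lambda\gamma_1+\tfrac12-\lambda\gamma_0+\xi(1+\lambda)\}.$$

The left side of (3.1) is therefore at least

$$|A|m\{2\lambda(\gamma_0-\gamma_1)-\xi(3+2\lambda)\}\ge1.4|A|m(\gamma_0-\gamma_1).$$

Finally, $\sum_A|x_i^Tb|\le(1+\xi)|A|m\le1.4|A|m$. QED

**Proof of Lemma 2.** We use a density increment in the manner of Roth (1953), with Gaussian tilts like those of Eldan (2013). Put

$$k_s(t)=\sqrt2\exp\{s^2/4-(s-t)^2/2\}.$$

For a law $\nu$ on the line, $\int k_s\,d\nu$ is the density of $\nu*N(0,1)$ at $s$, divided by that of $N(0,2)$. There are $\epsilon,T>0$, depending only on $\kappa$ and $\xi$, such that

$$\int t^2d\nu\le\frac2\kappa\ \text{ and }\ \sup_{|s|\le T}\int k_s\,d\nu\le1+\epsilon\quad\Longrightarrow\quad \mathcal W_1(\nu,N(0,1))\le\frac\xi4, \tag{A.3}$$

where $\mathcal W_1$ is the Wasserstein distance. Otherwise, counterexamples with $\epsilon\to0$ and $T\to\infty$ would have a $\mathcal W_1$ limit point $\nu\ne N(0,1)$ with $\int k_s\,d\nu\le1$ for all $s$. Two ordered probability densities coincide, so $\nu*N(0,1)=N(0,2)$. Characteristic functions then give $\nu=N(0,1)$, a contradiction.

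Call an affine function $\ell$ *$N$-standard* if it is standard normal under $N$. For such $\ell$ and $|s|\le T$, the measure $k_s(\ell)\,dN$ is again a nonsingular normal law. We call it a *tilt* of $N$.

Choose $J$ with $\kappa(1+\epsilon)^J>2$, and let $N$ be reached from $G$ by at most $J$ tilts. Its density $f_N=dN/dG$ is at most $D=(\sqrt2e^{T^2/4})^J$. A tilt at most doubles the precision matrix. Hence an $N$-standard function has slope of norm at most $2^{J/2}$ and intercept of size at most $D2^{J/2}$. By (R3), uniformly over these $N$ and all $N$-standard $\ell$,

$$P_nf_N\le2,\qquad P_nf_N\ell^2\le2.$$

Let $|A|\ge\kappa n$ and put $\omega(N)=n^{-1}\sum_Af_N(z_i)$. Start at $G$, and tilt as long as some tilt multiplies $\omega$ by more than $1+\epsilon$. This stops in fewer than $J$ steps, at a law $N$ with $\omega(N)\ge\kappa$.

Give case $i\in A$ the weight $w_i=f_N(z_i)/D\le1$. Then $\sum w_i\ge\kappa n/D$. For every $N$-standard $\ell$, the normalized weighted law of the $\ell(z_i)$ satisfies the hypotheses of (A.3). Any $x^Tb$ can be written as $m+\sigma\ell$ with $\sigma\ge0$, and $E_N|x^Tb|\ge\sigma E|Z|$. So the weighted average of $|x_i^Tb|$ equals $E_N|x^Tb|$ with relative error at most $\xi/3$.

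It remains to round the weights. Let the $\chi_i$ be independent Bernoulli$(w_i)$ variables. Symmetrization and the contraction inequality (Ledoux and Talagrand 1991, Theorem 4.12) give

$$E\sup_{\|b\|\le1}\Big|\sum_A(\chi_i-w_i)|x_i^Tb|\Big|\le4\Big(\sum\|x_i\|^2\Big)^{1/2}\le4\sqrt{2np}=o(n).$$

Choose an outcome that meets this bound, and let $A'=\{i:\chi_i=1\}$. The intercept direction gives $|A'|=\sum w_i+o(n)$. Since $f_N\le D$, the ratio $E_N|x^Tb|/\|b\|$ is bounded below by a positive constant depending only on $D$. Thus $A'$ is $\xi$-normal, and we may take $\eta=\kappa/(2D)$. QED

**Proof of Lemma 3.** Let $\beta+h$ be the $L_1$ fit in the given cluster $A$. Comparing its objective with that of $\beta$ gives

$$\sum_{A\setminus S}|x_i^Th|-\sum_{A\cap S}|x_i^Th|\le2n\bar e.$$

By (3.1) and (R4), $\|h\|\le C_1\bar e$ with $C_1=2/(\theta a(\kappa))$.

Put $\rho=(1/2-\gamma)/2$ and $t=(1+2C_1)\bar e/\rho$. By (R1) and Markov's inequality, at least $(1/2+\rho)n\ge c$ retained cases have absolute residual at most $t$ at this start. Hence $Q(\hat\beta)\le ct^2$. The cases covered by $\hat\beta$ include at least $\rho n$ retained ones, whose absolute residuals sum to at most $ct$. Now (R4) gives $a(\rho)\|\hat\beta-\beta\|\le t+\bar e$. QED

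**Proof of Theorem 2.** Peel with $\eta=\eta(\kappa,\xi)$. By Lemma 2, fewer than $\kappa n$ retained cases are left unassigned. The clusters thus contain more than $n-|S|-\kappa n$ retained cases and at most $|S|$ replaced ones. Some cluster $A_0$ therefore has

$$|A_0\cap S|/|A_0|\le\gamma/(1-\kappa). \tag{A.4}$$

Choose $\kappa$ so that $\gamma_1=\gamma/(1-\kappa)<\gamma_0$, take $\xi=(\gamma_0-\gamma_1)/4$, and apply Lemmas 1 and 3. QED

**Proof of Theorem 3.** Choose $\tau$ so that $\gamma'=P(|Z|>\tau)$ lies in $(\gamma_0,\gamma)$. By (R2), the set $S=\{i:|z_i^Tv|>\tau\}$ has at most $\gamma n$ members for every $v$. Put

$$\vartheta=\frac{E(|Z|;|Z|\le\tau)}{E(|Z|;|Z|>\tau)}<1,\qquad \psi(t)=\operatorname{sign}(t)\{1(|t|\le\tau)-\vartheta1(|t|>\tau)\}.$$

Then $E\psi(Z)=EZ\psi(Z)=0$. Let $a=a(\eta\gamma'/2)$ and $\epsilon=\min\{(1-\vartheta)a,\eta\gamma'\}/2$.

*Exceptional directions.* Call $v$ exceptional for a cluster $A$ if $n^{-1}\sum_Af_v(z_i)>\epsilon$ for some function $f_v$ of one of the forms

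$$\psi(z^Tv)\,x^Tu\quad(\|u\|=1),\qquad\qquad\gamma'-1(|z^Tv|>\tau).$$

Always $Ef_v^2\le1$. If $v\perp v'$, then $Ef_vf_{v'}=0$. To check this, condition on the independent variables $z^Tv$ and $z^Tv'$. For two functions of the first form, the affine factors become a polynomial of degree at most two. Each of its monomials has degree at most one in one of the variables, and is annihilated by the corresponding $\psi$. In the mixed case $\psi$ annihilates the single affine factor. In the last case the functions are independent with mean zero.

Replacing $v'$ by a nearby unit vector changes $f_{v'}$ little in $L^2(G)$, uniformly in $u$ and $d$. So, with $L=\lceil3/\epsilon^2\rceil$, there is $\rho>0$ such that $|v^Tv'|\le\rho$ implies $|Ef_vf_{v'}|\le1/L$.

If $L$ exceptional directions had pairwise inner products at most $\rho$ in absolute value, Cauchy–Schwarz and (R3) would give

$$L^2\epsilon^2\le P_n\Big(\sum_jf_{v_j}\Big)^2\le2L+o(1),$$

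which is false. A maximal family of this kind thus has fewer than $L$ members. The exceptional directions lie in the corresponding double caps, which have total probability at most $2Le^{-(d-1)\rho^2/2}$. Fix a $v$ that is exceptional for none of the $K$ clusters.

*The starts.* Each cluster now has $|A\cap S|\ge\eta\gamma'n/2$ and $\|\sum_A\psi(z_i^Tv)x_i\|\le\epsilon n$. Its $L_1$ objective at $\beta+M\tilde v+h$, minus that at $\beta+M\tilde v$, is at least

$$\sum_{A\cap S}|x_i^Th|+\sum_{A\setminus S}\operatorname{sign}(z_i^Tv)x_i^Th-2n\bar e\ \ge\ (1-\vartheta)\sum_{A\cap S}|x_i^Th|-\epsilon n\|h\|-2n\bar e.$$

By (R4) this is at least $\epsilon n\|h\|-2n\bar e$. So every start is within $2\bar e/\epsilon$ of $\beta+M\tilde v$.

*Concentration.* Let $Q_0$ be the LTS criterion for the responses $z_i^Tv\,1(i\in S)$. The square root of an LTS criterion is 1-Lipschitz in the residual vector. Hence, uniformly in $b$ as $M\to\infty$,

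$$Q(\beta+Mb)^{1/2}=MQ_0(b)^{1/2}+O(1).$$

Since $\gamma'+P(|Z|\le0.34)>1/2$, we have

$$Q_0(\tilde v)/n\le E(Z^2;|Z|\le0.34)+o(1)<0.011.$$

Suppose instead that $b^T\tilde v=1/2$. Under $G$, $x^Tb=Z/2+Y$, where $Z=z^Tv$ and $Y$ is independent of $Z$. The event $|Z|>\tau$ is symmetric, so the absolute residual has the law of $|Z/2+Y|$. This is stochastically at least $|Z|/2$. If $\hat F$ is the empirical distribution function of the absolute residuals, (R2) gives, uniformly in such $b$,

$$\frac{Q_0(b)}n=\int_0^\infty\Big(\frac cn-\hat F(t)\Big)_+2t\,dt\ \ge\ \tfrac14E(Z^2;|Z|\le0.674)-o(1)>0.017.$$

Along the segment traced by a concentration step, $Q$ is bounded by the sum of squares of the cases initially covered. By convexity, that sum never exceeds its initial value. For large $M$, the iterates therefore cannot reach or cross the hyperplane $(b-\beta)^T\tilde v=M/2$. QED

**Proof of Theorem 4.** The use of nearly independent directions follows work on the gap-Hamming problem (Chakrabarti and Regev 2012; Sherstov 2012).

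Choose $\tau<\tau_0$ and $\delta>0$ with $P(|Z|>\tau)=\gamma-2\delta$. Let $\phi(t)=-|t|$ for $|t|\le\tau$, and $\phi(t)=\min(|t|,B)$ otherwise. For large $B$ and small $\rho>0$, we have $E\phi(\sigma Z)>0$ whenever $1-\rho^2\le\sigma^2\le1$.

The density ratio $r$ of $|s+\sigma Z|$ to $|\sigma Z|$ is nondecreasing, and on $(0,\infty)$ the function $\phi$ changes sign only at $\tau$. Hence $E\phi(s+\sigma Z)\ge r(\tau)E\phi(\sigma Z)>0$. The left side tends to $B$ as $|s|\to\infty$. By compactness, for some $\mu>0$,

$$E\phi(s+\sigma Z)\ge\mu\qquad\text{for all real $s$ and }1-\rho^2\le\sigma^2\le1. \tag{A.5}$$

Put $L=\lfloor\rho^2d/4\rfloor$. Call an $L$-tuple of unit vectors *free* if each has projection shorter than $\rho$ on the span of its predecessors. Draw a set $\mathcal V$ of $\lceil2Le^{\alpha d}\rceil\le e^{2\alpha d}$ independent uniform unit vectors. For large $d$, such a vector has projection of length at least $\rho$ on a given $L$-dimensional space with probability at most $e^{-\rho^2d/9}$.

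If $4\alpha<\rho^2/9$, a union bound lets us fix $\mathcal V$ so that no $L$ members all have such long projections on the span of $L$ other members. Greedy selection then finds a free tuple among any $2L$ members.

Let $m=\max(d,\lfloor\delta ne^{-\alpha d}\rfloor)$. For a fixed free tuple and a fixed set $A$ of $m$ cases, (A.5) and the Azuma–Hoeffding inequality show that

$$\sum_{i\in A}\sum_{j=1}^L\phi(z_i^Tv_j)>0 \tag{A.6}$$

fails with probability at most $e^{-a_1mL}$, where $a_1=2\mu^2/(\tau+B)^2$. For large $d$, there are at most $e^{2\alpha dL}$ tuples and $(en/m)^m\le e^{2\alpha dm}$ sets. Also $d\le m$ and $d\le5L/\rho^2$. So for small $\alpha$, (A.6) holds for all of them with probability at least $1-e^{-\alpha d}$. Hoeffding's inequality gives the same probability that, for every $v\in\mathcal V$, at most $(\gamma-\delta)n$ cases have $|z_i^Tv|>\tau$.

Consider one weight vector $w$. If $m=d$, put $\tilde w=w$. If $m>d$, mark the $m$ cases of largest weight, and obtain $\tilde w$ by capping all weights at the $m$th largest. At most $\delta n$ cases are marked over all $K$ vectors.

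In both cases $\sum\tilde w_i\ge m\max\tilde w_i$, so $\tilde w$ is a nonnegative combination of indicators of $m$-sets. If $\tilde w\ne0$, (A.6) shows that fewer than $2L$ members of $\mathcal V$ have $\sum\tilde w_i\phi(z_i^Tv)\le0$. Some $v\in\mathcal V$ therefore makes this sum positive for every nonzero $\tilde w$.

Let $S$ consist of the marked cases and those with $|z_i^Tv|>\tau$. Then $|S|\le\gamma n$. Termwise comparison with $\sum\tilde w_i\phi(z_i^Tv)$ gives

$$\Gamma=\sum_Sw_i|z_i^Tv|-\sum_{S^c}w_i|z_i^Tv|>0.$$

If $\tilde w=0$, then $w$ is supported in $S$, and $\Gamma>0$ almost surely.

Add $Mz_i^Tv$ to the responses in $S$. Comparing a minimizer $b$ with $\beta+M\tilde v$ gives

$$\sum w_i|x_i^T(b-\beta)|\ge M\Gamma-2\sum w_i|e_i|\to\infty.\qquad\text{QED}$$

**Proof of Theorem 5.** We list in advance the possible outcomes of a filter of the kind introduced by Diakonikolas et al. (2019).

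Choose $\kappa,\rho>0$ with $\gamma/(1-\kappa)\le1/2-\rho$. Let $u$ range over normal variables, possibly constant, with $E|u|=1$. Choose $r\in(0,1]$ with $P(|u|\le r)\le\rho/4$ for all of them, and put $\theta=\rho^2r/20$. Choose an integer $T$ with $E(|u|-T\theta)_+\le\theta/2$ for all of them. Peel with

$$\xi=\min\{\rho r/12,\ \theta/(2+2T\theta)\},\qquad\eta_0=\eta(\kappa,\xi).$$

For each peeled cluster $A_0$, with its law $N$, take a $\theta$-net $\mathcal B$ of at most $(3/\theta)^p$ points in the unit sphere of the norm $E_N|x^Tb|$. List every set of at least $\rho\eta_0n$ cases that is obtained by intersecting $A_0$ with at most $T$ slabs

$$\{|x^Tb|\le j\theta\},\qquad b\in\mathcal B,\quad j=1,\dots,T.$$

The list has at most $e^{Cp}$ members.

Take $A_0$ satisfying (A.4), and write "ave" for the average over $A_0$. Let $s_i=1$ for retained cases and $s_i=-1$ for replaced ones. Define

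$$\Psi(A)=\operatorname{ave}1_A(s_i-\rho).$$

Then $\Psi(A_0)\ge\rho$. Any $A\subset A_0$ with $\Psi(A)\ge\rho$ has at least $\rho|A_0|$ retained cases.

Fix such an $A$ and $b\in\mathcal B$, and put $u_i=x_i^Tb$. By (3.2), (A.2) and the identity $(r-|u|)_+=\frac12(|u-r|+|u+r|)-|u|$,

$$\operatorname{ave}(|u_i|-T\theta)_+\le\theta,\qquad\operatorname{ave}(r-|u_i|)_+\le\rho r/4+3\xi\le\rho r/2.$$

The second bound gives $\rho\operatorname{ave}1_A|u_i|\ge\rho^2r/2=10\theta$. The first shows that $q_i=\theta\sum_{j=1}^T1(|u_i|>j\theta)$ differs from $|u_i|$ by at most $2\theta$ on average.

Suppose that $\operatorname{ave}1_As_i|u_i|\le3\theta$. Since $|s_i-\rho|\le2$,

$$\operatorname{ave}1_A(s_i-\rho)q_i\le3\theta-10\theta+4\theta=-3\theta.$$

For some $j$, intersecting $A$ with $\{|u_i|\le j\theta\}$ therefore raises $\Psi$ by at least $3/T$.

Start at $A_0$ and repeat this step while some $b\in\mathcal B$ permits it. Because $\Psi\le1$, the process stops within $T$ steps, at a listed set $A$. There $\operatorname{ave}1_As_i|x_i^Tb|>3\theta$ throughout $\mathcal B$. On the whole unit sphere this average is at least $3\theta-(1+\xi)\theta\ge\theta$. So $A$ satisfies (3.1) with constant $\theta/2$, and Lemma 3 applies. QED
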